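# An elementary proof of the confidence corridor theorem for varying coefficient regression with sparse Gaussian functional data

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu, Wang, Härdle and Yang (2014) showed that piecewise constant splines yield simultaneous confidence corridors of asymptotically exact level in a varying coefficient model for sparse functional data. Their theorem assumes Gaussian trajectories and errors, Lipschitz coefficient functions and undersmoothing, and it standardizes by the population variance. We give a short, self-contained proof in the same setting, under weaker moment and continuity conditions. One second moment inequality controls the random design, and a matrix square root couples the estimation errors on all subintervals with independent normal vectors. No truncation, Bernstein inequality or Gaussian comparison theorem is needed. Pointwise asymptotic normality follows from the same coupling.

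**Keywords** B spline · Confidence corridor · Coupling · Gumbel limit · Sparse functional data · Varying coefficient

**Mathematics Subject Classification** 62G08 · 62G15 · 62G32

## 1 Introduction

Functional data are called sparse when each subject is measured at only a few irregularly placed times. Individual curves cannot then be recovered, and inference has to pool the subjects while allowing for the dependence among measurements on one subject; see Yao et al. (2005). The varying coefficient model (VCM) of Hastie and Tibshirani (1993), studied for longitudinal data by Hoover et al. (1998), describes how covariate effects in such data change with time. For covariates $\mathbf X_i=(X_{i1},\dots,X_{id})^{\mathsf T}$ recorded once per subject, Gu et al. (2014) considered

$$
Y_{ij}=\sum_{l=1}^d\eta_{il}(T_{ij})X_{il}+\sigma(T_{ij})\varepsilon_{ij},\qquad 1\le i\le n,\quad 1\le j\le N_i. \tag{1}
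$$

Here the $T_{ij}\in[0,1]$ are random times, and $\eta_{1l},\dots,\eta_{nl}$ are independent copies of a process with mean $m_l$ and covariance function $G_l$. Deciding whether a coefficient function $m_l$ is zero, constant or linear calls for a simultaneous confidence corridor (SCC).

The early corridors for longitudinal VCMs, such as those of Wu et al. (1998) and Huang et al. (2004), rest on Bonferroni adjustments. Ma et al. (2012) obtained an asymptotically exact SCC for the mean of sparse functional data from piecewise constant splines. Gu et al. (2014, Theorem 2) extended it to model (1) with Gaussian trajectories and errors. Their proof, the only one we know for this theorem, passes through eight lemmas. Sums over the design are handled entry by entry with truncation, Bernstein's inequality and the Borel–Cantelli lemma. The dependence between subintervals is then removed by the normal comparison lemma in Leadbetter et al. (1983).

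Other work on mean functions covers smoother estimators or more general designs. Zheng et al. (2014) treated local linear estimators by extreme value theory for Gaussian processes. Cai and Hu (2024) and Lou and Wu (2026) used Gaussian approximation to cover designs from sparse to dense. The normal comparison lemma could also be replaced by the bound of Chernozhukov et al. (2015, Theorem 2), which is proved by Gaussian interpolation and anti-concentration. Each of these routes depends on a substantial approximation or comparison theorem.

In this paper we prove the theorem of Gu et al. (2014) from linear algebra, Markov's inequality and the tail of a single normal variable. As in their proof, we condition on the design, so that the standardized noise is a Gaussian vector with a random covariance matrix $\mathbf R$. Two observations then do the work.

1. Both $\mathbf R$ and the Gram matrix are averages of i.i.d. positive semidefinite matrices. A bound on the trace of one summand therefore controls all their entries at once.
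2. The noise can be written as $\mathbf R^{1/2}\mathbf W$ with $\mathbf W$ standard normal. Since $|\sqrt\lambda-1|\le|\lambda-1|$, it is uniformly close to $\mathbf W$ when every column of $\mathbf R-\mathbf I$ is short.

The square root coupling is classical; see Olkin and Pukelsheim (1982). Cattaneo et al. (2020, 2022) use couplings of this kind in strong approximation, measuring the difference of covariance matrices in operator norm. That norm need not be small here (Remark 3), which is why we work column by column. Our contribution is to show that these simple tools suffice.

Section 2 defines the estimator and states the theorems, and Sect. 3 gives the confidence regions. Section 4 decomposes the estimation error and states the coupling. Assumptions and all proofs are in Appendix A. The corridor itself is unchanged, so we refer to Gu et al. (2014) for simulations and data analysis.

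## 2 The spline estimator and its asymptotic properties

Write the Karhunen–Loève representation as $\eta_{il}=m_l+\sum_{k\ge1}\xi_{ik,l}\phi_{k,l}$, so that $G_l(s,t)=\sum_k\phi_{k,l}(s)\phi_{k,l}(t)$. With $\mathbf m=(m_1,\dots,m_d)^{\mathsf T}$, model (1) becomes

$$
Y_{ij}=\mathbf X_i^{\mathsf T}\mathbf m(T_{ij})+U_{ij},\qquad 
U_{ij}=\sum_{l=1}^d\sum_{k=1}^\infty\xi_{ik,l}\phi_{k,l}(T_{ij})X_{il}+\sigma(T_{ij})\varepsilon_{ij}. \tag{2}
$$

Let $N_{\mathrm s}$ equally spaced interior knots divide $[0,1]$ into $K=N_{\mathrm s}+1$ disjoint subintervals $\chi_0,\dots,\chi_{K-1}$ of length $h=1/K$. Let $1_J$ be the indicator of $\chi_J$, and let $J(t)$ be the index with $t\in\chi_{J(t)}$. The estimator $\hat{\mathbf m}=(\hat m_1,\dots,\hat m_d)^{\mathsf T}$ minimizes

$$
\sum_{i=1}^n\sum_{j=1}^{N_i}\{Y_{ij}-\mathbf X_i^{\mathsf T}\mathbf g(T_{ij})\}^2 \tag{3}
$$

over all $\mathbf g:[0,1]\to\mathbb R^d$ that are constant on each $\chi_J$. The minimizer will be seen to be unique with probability tending to one, and any measurable choice may be made otherwise.

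Let $N$ and $\mathbf X$ be generic copies of $N_i$ and $\mathbf X_i$, and let $f$ be the density of $T_{ij}$. Put

$$
\mu=\mathsf EN,\qquad \nu=\mathsf E\{N(N-1)\},\qquad \mathbf H=\mathsf E(\mathbf X\mathbf X^{\mathsf T}),\qquad p_J=\int_{\chi_J}f(u)\,\mathrm du,
$$

and

$$
\begin{aligned}
\mathbf A_J&=\mathsf E\Big[\mathbf X\mathbf X^{\mathsf T}\int_{\chi_J}\Big\{\sum_{l=1}^dX_l^2G_l(u,u)+\sigma^2(u)\Big\}f(u)\,\mathrm du\Big],\\
\mathbf D_{JJ'}&=\mathsf E\Big[\mathbf X\mathbf X^{\mathsf T}\sum_{l=1}^dX_l^2\int_{\chi_J\times\chi_{J'}}G_l(u,v)f(u)f(v)\,\mathrm du\,\mathrm dv\Big].
\end{aligned}
$$

The asymptotic covariance matrix of $\hat{\mathbf m}(t)$ is $\Sigma_n(t)=\Sigma_{J(t)}$, where

$$
\Sigma_J=\mathbf H^{-1}\Gamma_J\mathbf H^{-1},\qquad 
\Gamma_J=\frac{\mu\mathbf A_J+\nu\mathbf D_{JJ}}{n\mu^2p_J^2}. \tag{4}
$$

These are exactly the matrices in Eqs. (5) and (7) of Gu et al. (2014). Let $\sigma_{n,ll}^2(t)$ be the $l$th diagonal entry of $\Sigma_n(t)$.

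**Theorem 1** *Under Assumptions* (C1)–(C5) *in Appendix A, for each $t\in[0,1]$, as $n\to\infty$,*

$$
\Sigma_n^{-1/2}(t)\{\hat{\mathbf m}(t)-\mathbf m(t)\}\xrightarrow{\mathcal L}N(\mathbf 0,\mathbf I_d),
$$

*and $\sigma_{n,ll}^{-1}(t)\{\hat m_l(t)-m_l(t)\}\xrightarrow{\mathcal L}N(0,1)$ for $l=1,\dots,d$.*

For the main theorem, define

$$
a_K=(2\log K)^{1/2},\qquad b_K=a_K-\frac{\log(2\pi a_K^2)}{2a_K},\qquad 
Q_K(\alpha)=b_K-\frac{\log\{-\frac12\log(1-\alpha)\}}{a_K}, \tag{5}
$$

and let $M_{n,l}=\sup_{t\in[0,1]}\sigma_{n,ll}^{-1}(t)|\hat m_l(t)-m_l(t)|$.

**Theorem 2** *Under Assumptions* (C1)–(C5) *in Appendix A, for $l=1,\dots,d$ and $\tau\in\mathbb R$,*

$$
\lim_{n\to\infty}P\{a_K(M_{n,l}-b_K)\le\tau\}=\exp(-2e^{-\tau}). \tag{6}
$$

*In particular, $P\{M_{n,l}\le Q_{N_{\mathrm s}+1}(\alpha)\}\to1-\alpha$ for every $\alpha\in(0,1)$.*

**Remark 1** The assumptions of Gu et al. (2014) imply (C1)–(C5), as checked in Sect. A.1, so these statements contain their Theorems 1 and 2. We need four moments of $N$ instead of all moments, and eight moments of $\mathbf X$ instead of more than twelve. We need no continuity of $f$, $\sigma$ or $\phi_{k,l}$, and no summability of $\sup_t|\phi_{k,l}(t)|$ over $k$.

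**Remark 2** The undersmoothing condition $h=o\{(n\log n)^{-1/3}\}$ in (C5) cannot be relaxed to $h=O\{(n\log n)^{-1/3}\}$ in Theorem 2. Section A.6 gives a counterexample.

## 3 Asymptotic confidence regions

The two theorems translate directly into intervals and corridors.

**Corollary 1** *Under Assumptions* (C1)–(C5)*, for $l=1,\dots,d$ and $\alpha\in(0,1)$, each of the following has coverage probability tending to $1-\alpha$:*

(i) *the interval $\hat m_l(t)\pm\sigma_{n,ll}(t)z_{1-\alpha/2}$ for $m_l(t)$ at a fixed $t$, where $z_{1-\alpha/2}$ is the standard normal quantile;*

(ii) *the corridor $\hat m_l(t)\pm\sigma_{n,ll}(t)Q_K(\alpha)$ for $m_l(t)$, simultaneously over $t\in[0,1]$.*

One may replace $\sigma_{n,ll}$ by any estimator satisfying $\sup_t|\hat\sigma_{n,ll}(t)/\sigma_{n,ll}(t)-1|=o_p(1/\log K)$. Indeed, $M_{n,l}=O_p(a_K)$ by (6), so the replacement changes $M_{n,l}$ by $o_p(1/a_K)$. We do not study particular variance estimators here.

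## 4 Decomposition

Problem (3) splits into one $d$-dimensional regression for each subinterval. Define

$$
\mathbf V_J=\frac1{n\mu p_J}\sum_{i,j}1_J(T_{ij})\mathbf X_i\mathbf X_i^{\mathsf T},\qquad 
\mathbf S_J=\frac1{n\mu p_J}\sum_{i,j}1_J(T_{ij})\mathbf X_iU_{ij},
$$

and, for $t\in\chi_J$,

$$
\mathbf B(t)=\frac1{n\mu p_J}\sum_{i,j}1_J(T_{ij})\mathbf X_i\mathbf X_i^{\mathsf T}\{\mathbf m(T_{ij})-\mathbf m(t)\}.
$$

By (2), the normal equations read $\mathbf V_J\{\hat{\mathbf m}(t)-\mathbf m(t)\}=\mathbf S_J+\mathbf B(t)$. Set $\mathbf Z_J=\Sigma_J^{-1/2}\mathbf H^{-1}\mathbf S_J$. If $\mathbf V_J$ is invertible, then for $t\in\chi_J$,

$$
\Sigma_J^{-1/2}\{\hat{\mathbf m}(t)-\mathbf m(t)\}
=\mathbf Z_J+\Sigma_J^{-1/2}\mathbf V_J^{-1}(\mathbf H-\mathbf V_J)\Sigma_J^{1/2}\mathbf Z_J+\Sigma_J^{-1/2}\mathbf V_J^{-1}\mathbf B(t). \tag{7}
$$

The three terms are the standardized noise, the effect of the random Gram matrix, and the bias.

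Stack $\mathbf Z_0,\dots,\mathbf Z_{K-1}$ into $\mathbf Z\in\mathbb R^{dK}$. Let $\mathcal F$ be the $\sigma$-field generated by the design, that is, by all $N_i$, $\mathbf X_i$ and $T_{ij}$. Given $\mathcal F$, the vector $\mathbf Z$ is centered Gaussian by (C2), and we denote its conditional covariance matrix by $\mathbf R$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\mathbf e_k$ for the $k$th coordinate vector. The distance of a square matrix $\mathbf M$ from the identity is measured by

$$
\rho(\mathbf M)=\max_k|(\mathbf M-\mathbf I)\mathbf e_k|.
$$

The first proposition collects what is needed about the design. The second gives the coupling from which both theorems follow.

**Proposition 1** *Under Assumptions* (C2)–(C4)*, there are constants $0<c<C<\infty$, not depending on $n$, $K$ or $J$, such that*

(i) *all eigenvalues of $\Sigma_J$ lie in $[c/(nh),\,C/(nh)]$;*

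(ii) $\mathsf E\max_J\|\mathbf V_J-\mathbf H\|^2\le C/(nh^2)$;

(iii) $\mathsf E\{\rho(\mathbf R)^2\}\le C\{h+1/(nh^2)\}$.

**Proposition 2** *Suppose that Assumptions* (C1)–(C4) *hold and $nh^2\to\infty$. On an extension of the probability space there are, for each $n$, independent $N(\mathbf 0,\mathbf I_d)$ vectors $\mathbf W_0,\dots,\mathbf W_{K-1}$ such that*

$$
\sup_{t\in[0,1]}\big|\Sigma_n^{-1/2}(t)\{\hat{\mathbf m}(t)-\mathbf m(t)\}-\mathbf W_{J(t)}\big|=O_p(r_n),
$$

*where, with $L$ the Lipschitz constant in* (C1),

$$
r_n^2=\Big(h+\frac1{nh^2}\Big)\log n+L^2nh^3.
$$

## Appendix A

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $K$, $J$ or $t$. Inequalities between symmetric matrices refer to the positive semidefinite order.

### A.1 Technical assumptions

The dimension $d$ and the functions and distributions in the model do not depend on $n$.

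- **(C1)** There is $L\ge0$ with $|\mathbf m(s)-\mathbf m(t)|\le L|s-t|$ for all $s,t\in[0,1]$.
- **(C2)** All $N_i$, $\mathbf X_i$, $T_{ij}$, $\xi_{ik,l}$ and $\varepsilon_{ij}$ are mutually independent. The $N_i$ are copies of a positive integer variable $N$ with $\mathsf EN^4<\infty$, the $\mathbf X_i$ are copies of $\mathbf X$, and the $T_{ij}$ have density $f$ on $[0,1]$. The $\xi_{ik,l}$ and $\varepsilon_{ij}$ are standard normal.
- **(C3)** The functions $f$, $\sigma$ and $\phi_{k,l}$ are measurable. Both $f$ and $\sigma$ lie between two positive constants, and $\sup_tG_l(t,t)<\infty$ for each $l$.
- **(C4)** The matrix $\mathbf H$ is positive definite, and $\mathsf E|\mathbf X|^8<\infty$.
- **(C5)** As $n\to\infty$, $nh^3\log n\to0$ and $nh^2/(\log n)^2\to\infty$.

These follow from Assumptions (A1)–(A6) of Gu et al. (2014). Their (A1) is (C1). Their (A2) contains the independence and normality in (C2) and requires $\mathsf EN^{2r}\le r!c_N^r$ for all $r\ge2$. Their (A3) and (A4) include the bounds in (C3). Their (A5) gives (C4), with moments of order $8+\eta$ for some $\eta>4$.

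Finally, their (A6) bounds $N_{\mathrm s}$ by a multiple of $n^\vartheta$ with $\vartheta<1/2$ and requires $N_{\mathrm s}^{-1}=o\{(n\log n)^{-1/3}\}$, which gives (C5). The last order symbol must be read as a small $o$. It is used that way in their proof, and by Remark 2 the theorem is false otherwise.

### A.2 Preliminaries

**Lemma 1** *Let $\bar{\mathbf M}$ be the average of $n$ i.i.d. positive semidefinite random matrices $\mathbf M_i$ with $\mathsf E(\operatorname{tr}\mathbf M_1)^2<\infty$. Then*

$$
\mathsf E\|\bar{\mathbf M}-\mathsf E\bar{\mathbf M}\|_F^2\le n^{-1}\mathsf E(\operatorname{tr}\mathbf M_1)^2.
$$

*Proof* Adding the variances of the entries bounds the left side by $n^{-1}\mathsf E\|\mathbf M_1\|_F^2$. The eigenvalues of $\mathbf M_1$ are nonnegative, so $\|\mathbf M_1\|_F\le\operatorname{tr}\mathbf M_1$. □

**Lemma 2** *Let $\mathbf Z\in\mathbb R^q$ have conditional distribution $N(\mathbf 0,\mathbf R)$ given a $\sigma$-field $\mathcal F$. On an extension of the probability space there is $\mathbf W\sim N(\mathbf 0,\mathbf I_q)$ such that, for all $x>0$,*

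$$
P\Big\{\max_k|\mathbf e_k^{\mathsf T}(\mathbf Z-\mathbf W)|>x\rho(\mathbf R)\Big\}\le2qe^{-x^2/2}.
$$

*Proof* Let $\mathbf R^{-1/2}$ be the Moore–Penrose inverse of the symmetric square root $\mathbf R^{1/2}$, and let $\Pi$ be the orthogonal projection onto the kernel of $\mathbf R$. Take $\mathbf W'\sim N(\mathbf 0,\mathbf I_q)$ independent of everything else, and put $\mathbf W=\mathbf R^{-1/2}\mathbf Z+\Pi\mathbf W'$. Then $\mathbf W\sim N(\mathbf 0,\mathbf I_q)$ given $\mathcal F$, hence also unconditionally, and $\mathbf Z=\mathbf R^{1/2}\mathbf W$ almost surely.

For $\lambda\ge0$ we have $(\sqrt\lambda-1)^2\le(\lambda-1)^2$. Diagonalizing $\mathbf R$ therefore gives $(\mathbf R^{1/2}-\mathbf I)^2\le(\mathbf R-\mathbf I)^2$. Hence, given $\mathcal F$, the variable $\mathbf e_k^{\mathsf T}(\mathbf Z-\mathbf W)$ is centered normal with variance

$$
\mathbf e_k^{\mathsf T}(\mathbf R^{1/2}-\mathbf I)^2\mathbf e_k\le\mathbf e_k^{\mathsf T}(\mathbf R-\mathbf I)^2\mathbf e_k\le\rho(\mathbf R)^2.
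$$

Apply $P\{|N(0,1)|>x\}\le2e^{-x^2/2}$ conditionally, sum over $k$, and take expectations. □

### A.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1* (i) By (C3), $ch\le p_J\le Ch$ and $|G_l(u,v)|\le\{G_l(u,u)G_l(v,v)\}^{1/2}\le C$. With (C4) and the lower bound on $\sigma$, this gives

$$
ch\,\mathbf I\le\mathbf A_J\le Ch\,\mathbf I,\qquad \|\mathbf D_{JJ'}\|\le Ch^2. \tag{8}
$$

Also $\mathbf D_{JJ}\ge\mathbf 0$, because each $G_l$ is a covariance function. Substituting into (4) proves (i).

(ii) By (C2), $\mathsf E\mathbf V_J=\mathbf H$. The block diagonal matrix $\operatorname{diag}(\mathbf V_0,\dots,\mathbf V_{K-1})$ is an average over subjects of i.i.d. positive semidefinite matrices. The $i$th of them has trace

$$
\sum_{j=1}^{N_i}\frac{|\mathbf X_i|^2}{\mu p_{J(T_{ij})}}\le Ch^{-1}N_i|\mathbf X_i|^2.
$$

Lemma 1 yields $\mathsf E\sum_J\|\mathbf V_J-\mathbf H\|_F^2\le C/(nh^2)$, which proves (ii).

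(iii) Given $\mathcal F$, the $U_{ij}$ are centered and independent across subjects, with

$$
\gamma_{ijj'}:=\mathsf E(U_{ij}U_{ij'}\mid\mathcal F)=\sum_{l=1}^dX_{il}^2G_l(T_{ij},T_{ij'})+\sigma^2(T_{ij})\delta_{jj'},
$$

where $\delta$ is the Kronecker symbol. In particular, $|\gamma_{ijj'}|\le C(1+|\mathbf X_i|^2)$.

We first consider $\mathsf E\mathbf R=\mathsf E(\mathbf Z\mathbf Z^{\mathsf T})$. A subject with $N$ measurements has $N$ pairs with $j=j'$ and $N(N-1)$ pairs with $j\ne j'$. Therefore

$$
\mathsf E(\mathbf S_J\mathbf S_{J'}^{\mathsf T})=\frac{\delta_{JJ'}\,\mu\mathbf A_J+\nu\mathbf D_{JJ'}}{n\mu^2p_Jp_{J'}}. \tag{9}
$$

For $J=J'$ this is $\Gamma_J$, so the diagonal blocks of $\mathsf E\mathbf R$ equal $\mathbf I_d$. For $J\ne J'$ its norm is at most $C/n$ by (8), so by (i) every other block of $\mathsf E\mathbf R$ has norm at most $Ch$. Each column meets $K$ blocks, and hence

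$$
\rho(\mathsf E\mathbf R)^2\le CKh^2=Ch. \tag{10}
$$

Next write $\mathbf Z=n^{-1/2}\sum_{i,j}\mathbf w_{ij}U_{ij}$. The vector $\mathbf w_{ij}\in\mathbb R^{dK}$ vanishes outside block $J=J(T_{ij})$, where it equals $n^{-1/2}(\mu p_J)^{-1}\Sigma_J^{-1/2}\mathbf H^{-1}\mathbf X_i$. By (i), $|\mathbf w_{ij}|^2\le Ch^{-1}|\mathbf X_i|^2$. Thus $\mathbf R$ is the average of the i.i.d. conditional covariance matrices $\mathbf R_i=\sum_{j,j'}\gamma_{ijj'}\mathbf w_{ij}\mathbf w_{ij'}^{\mathsf T}$, and

$$
\operatorname{tr}\mathbf R_i\le Ch^{-1}N_i^2|\mathbf X_i|^2(1+|\mathbf X_i|^2).
$$

Since $N_i$ and $\mathbf X_i$ are independent, with $\mathsf EN^4<\infty$ and $\mathsf E|\mathbf X|^8<\infty$, Lemma 1 gives

$$
\mathsf E\|\mathbf R-\mathsf E\mathbf R\|_F^2\le C/(nh^2). \tag{11}
$$

Now (iii) follows from (10), (11) and $\rho(\mathbf R)\le\rho(\mathsf E\mathbf R)+\|\mathbf R-\mathsf E\mathbf R\|_F$. □

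**Remark 3** The operator norm cannot replace $\rho$ in (10). Take $d=1$, $X\equiv1$, $N\equiv2$ and $f\equiv\sigma\equiv G_1\equiv1$. By (9), every off-diagonal entry of $\mathsf E\mathbf R$ is $h/(2+h)$. So $\|\mathsf E\mathbf R-\mathbf I\|\to1/2$ as $h\to0$, although $\rho(\mathsf E\mathbf R)\to0$.

*Proof of Proposition 2* Apply Lemma 2 with $q=dK$, and split $\mathbf W$ into blocks $\mathbf W_0,\dots,\mathbf W_{K-1}$ of length $d$. Take $x=(2\log n)^{1/2}$. Then $2qe^{-x^2/2}=2dK/n\to0$, because $K^2/n\to0$. By Proposition 1(iii) and Markov's inequality,

$$
\max_J|\mathbf Z_J-\mathbf W_J|=O_p\Big[\Big\{\Big(h+\frac1{nh^2}\Big)\log n\Big\}^{1/2}\Big]. \tag{12}
$$

The same union bound gives $\max_k|\mathbf e_k^{\mathsf T}\mathbf W|\le x$ with probability tending to one. Together with (12), this shows that $\max_J|\mathbf Z_J|=O_p\{(\log n)^{1/2}\}$.

By Proposition 1(ii), $\max_J\|\mathbf V_J-\mathbf H\|=O_p\{(nh^2)^{-1/2}\}=o_p(1)$. As $\mathbf H$ is positive definite, there is an event of probability tending to one on which all $\mathbf V_J$ are invertible, with $\|\mathbf V_J^{-1}\|\le C$ and $\operatorname{tr}\mathbf V_J\le C$. We work on this event.

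Proposition 1(i) gives $\|\Sigma_J^{-1/2}\|\,\|\Sigma_J^{1/2}\|\le C$. The second term of (7) therefore has norm at most

$$
C\max_J\|\mathbf V_J-\mathbf H\|\,\max_J|\mathbf Z_J|=O_p\Big\{\Big(\frac{\log n}{nh^2}\Big)^{1/2}\Big\}.
$$

By (C1), $|\mathbf B(t)|\le Lh\operatorname{tr}\mathbf V_J$ for $t\in\chi_J$, so the third term of (7) has norm at most $CL(nh^3)^{1/2}$. Both bounds are uniform in $t$, and with (12) they prove the proposition. □

### A.4 Proof of Theorem 1

Assumption (C5) gives $h=o(n^{-1/3})$, and hence

$$
r_n^2\log n=h(\log n)^2+\frac{(\log n)^2}{nh^2}+L^2nh^3\log n\to0. \tag{13}
$$

This is the only consequence of (C5) that we use. It implies $K\to\infty$, $nh^2\to\infty$ and $a_Kr_n\to0$. In particular $r_n\to0$, so the first assertion follows from Proposition 2.

Fix $l$, and put

$$
\mathbf v_J=\frac{\Sigma_J^{1/2}\mathbf e_l}{(\mathbf e_l^{\mathsf T}\Sigma_J\mathbf e_l)^{1/2}},\qquad \zeta_J=\mathbf v_J^{\mathsf T}\mathbf W_J.
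$$

The $\mathbf v_J$ are nonrandom unit vectors, so $\zeta_0,\dots,\zeta_{K-1}$ are i.i.d. $N(0,1)$. Taking the inner product with $\mathbf v_{J(t)}$ in Proposition 2 gives

$$
\sup_{t\in[0,1]}\left|\frac{\hat m_l(t)-m_l(t)}{\sigma_{n,ll}(t)}-\zeta_{J(t)}\right|=O_p(r_n)=o_p(1/a_K). \tag{14}
$$

This proves the second assertion. □

### A.5 Proof of Theorem 2

By (14), $a_K(M_{n,l}-\max_J|\zeta_J|)=o_p(1)$. By Slutsky's theorem, it suffices to prove (6) with $\max_J|\zeta_J|$ in place of $M_{n,l}$.

Let $u=b_K+\tau/a_K$. From (5), $u/a_K\to1$ and

$$
u^2/2=\log K-\log(\sqrt{2\pi}\,a_K)+\tau+o(1).
$$

The normal tail formula $P(|\zeta_0|>u)=\{1+o(1)\}\,2e^{-u^2/2}/(\sqrt{2\pi}\,u)$ now gives $KP(|\zeta_0|>u)\to2e^{-\tau}$. By independence,

$$
P\Big(\max_J|\zeta_J|\le u\Big)=\{1-P(|\zeta_0|>u)\}^K\to\exp(-2e^{-\tau}).
$$

This proves (6). For $\tau=-\log\{-\frac12\log(1-\alpha)\}$ we have $u=Q_K(\alpha)$, and the limit equals $1-\alpha$. □

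### A.6 Proof of Remark 2

Take $d=1$, $X\equiv N\equiv1$ and $f\equiv\sigma\equiv\phi_{1,1}\equiv1$, with $\phi_{k,1}\equiv0$ for $k\ge2$. Let $m_1(t)=t$, and choose $K$ so that $nh^3\log K\to\kappa\in(0,\infty)$. Then $h$ has exact order $(n\log n)^{-1/3}$, all other assumptions hold, and $\sigma_{n,11}(t)\equiv s_n:=\{2/(nh)\}^{1/2}$.

By Proposition 1(ii), every subinterval contains an observation with probability tending to one. Let $\bar U_J$ and $\bar T_J$ be the averages of $U_{i1}$ and $T_{i1}$ over the observations in $\chi_J$, and let $t_J$ be its midpoint. Then

$$
\sup_{t\in\chi_J}|\hat m_1(t)-t|=|\bar U_J+\bar T_J-t_J|+h/2.
$$

Given $\mathcal F$, the $\bar U_J$ are independent centered normal variables. Shifting such a variable cannot increase its probability of lying in a symmetric interval, so

$$
P\{M_{n,1}\le Q_K(\alpha)\}\le P\Big\{\max_J|\bar U_J|/s_n\le Q_K(\alpha)-h/(2s_n)\Big\}+o(1).
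$$

The maximum on the right is the statistic $M_{n,1}$ for the model with $m_1\equiv0$. There $L=0$, so (13) holds and (6) applies. Since $a_Kh/(2s_n)\to\sqrt\kappa/2$, the right side tends to $(1-\alpha)^{\exp(\sqrt\kappa/2)}<1-\alpha$. □
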